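# Iteration bounds for policy iteration on fixed point problems with nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of policy iterations needed for the equation

$$v(x)=\mathcal Ov(x),\qquad \mathcal Ov(x)\stackrel{\rm def}{=}\max\Big(\sup_w L^wv(x),\ \sup_z B^zv(x)\Big),\qquad x\in\mathcal E,\tag{1}$$

on a set $\mathcal E$ of $n$ states. The $L^w$ are nondecreasing $\gamma$-contractions, possibly nonlinear, and the $B^z$ are affine with substochastic matrices. We assume that the suprema are attained and that a supersolution exists.

For a single nonexpansive operator $B$, we give priority to the switches towards $B$. With $A<\infty$ state–control pairs, the least solution is then reached in $O\big(\frac{nA}{1-\gamma}\log\frac{2n}{1-\gamma}\big)$ iterations, whatever $B$ is. Without the priority, exponentially many iterations can be needed.

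For general control sets, suppose that the cycles of the graph of the $B^z$ lie in a set of $m$ states, and that each walk has at most $\ell$ arcs not contained in this set. Suppose also that the computed policies visit a state at most $\bar g$ times on average between two contractive steps, with $\bar g\ge2$. Then the unmodified algorithm converges at any rate $\beta\in(\gamma^{1/(\ell+1)},1)$ after a delay of $O((\log\bar g)^m)$ iterations, with a constant depending only on $m,\ell,\gamma,\beta$. Neither the threshold for $\beta$ nor the order of the delay can be improved. The exponential example and the example for the delay use a nonlinear contraction.

**Key words** Howard algorithm – Policy iteration – Nonexpansive operators – Strongly polynomial bounds – Rate of convergence – Impulse control

## 1 Introduction

For a Bellman equation with discount factor $\gamma<1$, each policy iteration multiplies the error by at most $\gamma$. With $A$ state–control pairs, the algorithm stops after $O(\frac{A}{1-\gamma}\log\frac1{1-\gamma})$ iterations as $\gamma\to1$. This bound comes from the work of Ye [15], Hansen, Miltersen and Zwick [10], and Scherrer [14]. If the discount factor is not fixed, exponentially many iterations may be needed [8], even with two deterministic actions per state [16].

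In impulse and singular control some actions take no time, which leads to (1). Chancelier, Messaoud and Sulem [6, Theorems 1 and 2] proved, under a discrete maximum principle for every admissible policy, that policy iteration terminates for

$$v=\max(Lv,Bv)\tag{2}$$

and that it converges for (1) when a supersolution exists. They give no rate, and their argument bounds the number of iterations for (2) by $2^n$. Azimzadeh and Forsyth [3] removed a restriction on the initial guess and gave graph conditions for convergence. Their bound is also the number of policies.

The closest quantitative result that we know is due to Akian and Gaubert [1]. For affine operators, it allows $\gamma$ to be replaced in the discounted bounds by the largest spectral radius $\omega$ of the matrix of a policy. In (1), however, $\omega$ may be arbitrarily close to $1$, or equal to $1$, however small $\gamma$ is. The superlinear convergence results of [12] and [5] do not give bounds that are uniform in this regime.

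We obtain bounds in which the rate is set by the contractive part of (1). Section 2 treats a single nonexpansive operator. After a small change in the switching rule, (2) is solved in $O(\frac{n^2}{1-\gamma}\log\frac{2n}{1-\gamma})$ iterations for every $B$ (Theorem 1). The rule of [6] can need $2^{n/4}-1$ iterations when $L$ is nonlinear.

Section 3 treats the unmodified algorithm with general control sets (Theorem 2). The expected number $\bar g$ of visits to a state enters the bound of [1] at least as a linear factor. Here it causes only an additive delay of order $(\log\bar g)^m$. The delay does not otherwise depend on the number of states or controls, but its constant grows quickly with $m$. Section 4 applies both theorems to quasi-variational inequalities.

Our hypotheses cover the examples of [6], and they also allow policies for which the maximum principle fails. In place of the abstract conditions of [6], they require a common contraction factor and affine $B^z$.

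## 2 A single nonexpansive operator

### 2.1 Setting and hypotheses

The setting and Lemmas 1–3 are stated for (1), since they are also used in Section 3. Let $V=\mathbb R^{\mathcal E}$, with the sup norm $|\cdot|$. At a state $x$, the control $w$ ranges over a nonempty set $\mathcal W(x)$, and the *intervention* $z$ ranges over a possibly empty set $\mathcal Z(x)$. Put $A=\sum_x(\operatorname{card}\mathcal W(x)+\operatorname{card}\mathcal Z(x))\le\infty$. We assume throughout:

**H₁** There is $\gamma\in(0,1)$ such that every map $v\mapsto L^wv(x)$ is nondecreasing and $\gamma$-Lipschitz.

**H₂** $B^zv(x)=\sum_yp^z(x,y)v(y)+c^z(x)$, where $p^z\ge0$ and $\sum_yp^z(x,y)\le1$.

**H₃** For all $v$ and $x$, the suprema over nonempty sets in (1) are attained.

**H₄** There is a supersolution, that is, a function $v^+$ with $\mathcal Ov^+\le v^+$.

Hypothesis **H₄** is necessary for (1) to have a solution.

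A *policy* $\pi=(T,W,Z)$ uses an intervention $Z(x)$ at each $x\in T$ and a control $W(x)$ at each $x\in C=\mathcal E\setminus T$. Its operator $\mathcal O_\pi$ equals $B^{Z(x)}$ on $T$ and $L^{W(x)}$ on $C$. Let $P_\pi$ be the matrix with rows $p^{Z(x)}(x,\cdot)$ on $T$ and zero rows on $C$.

We call $\pi$ *proper* if $P_\pi$ has spectral radius less than $1$. Every policy with $T=\emptyset$ is proper. For a proper policy, set

$$G_\pi=\sum_{t\ge0}P_\pi^t,\qquad g_\pi(x)=G_\pi(x,x)\ge1 .$$

Thus $g_\pi(x)$ is the expected number of visits to $x$ during a run of interventions started at $x$. As for any transient substochastic matrix,

$$G_\pi(\mathbf 1-P_\pi\mathbf 1)=\mathbf 1,\qquad G_\pi(x,y)\le g_\pi(y).\tag{3}$$

In particular $G_\pi\mathbf 1_C\le\mathbf 1$. The next three lemmas adapt classical arguments for shortest path problems (see [4]).

**Lemma 1** *If $\pi$ is proper, $\mathcal O_\pi$ has a unique fixed point $v_\pi$. Moreover $u\le\mathcal O_\pi u$ implies $u\le v_\pi$, and $u\ge\mathcal O_\pi u$ implies $u\ge v_\pi$.*

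*Proof:* Write $\mathcal O_\pi u=P_\pi u+F(u)$. On $T$, $F(u)$ does not depend on $u$. By **H₁** and (3), $\Psi=G_\pi F$ is a nondecreasing $\gamma$-contraction. Since $\Psi u-u=G_\pi(\mathcal O_\pi u-u)$, the claims follow by iterating $\Psi$. □

We say that $\pi'$ *improves* a proper policy $\pi$ if $\mathcal O_{\pi'}v_\pi(x)>v_\pi(x)$ wherever the two policies differ. An example is the *greedy step*: keep the current control where $\mathcal Ov_\pi(x)=v_\pi(x)$, and choose a control attaining $\mathcal Ov_\pi(x)$ elsewhere.

**Lemma 2** *If $\pi'$ improves a proper policy $\pi$, then $\pi'$ is proper and $v_{\pi'}\ge\mathcal O_{\pi'}v_\pi\ge v_\pi$.*

*Proof:* Suppose that $\pi'$ is not proper. Then $\nu P_{\pi'}=\nu$ for some probability vector $\nu$, which is carried by states where $\pi'$ intervenes. Hence $\nu(\mathcal O_{\pi'}u-u)$ does not depend on $u$, and it is nonpositive for $u=v^+$. The nonnegative function $\mathcal O_{\pi'}v_\pi-v_\pi$ therefore vanishes on the support of $\nu$. The two policies agree there, so $\nu P_\pi=\nu$, a contradiction.

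Lemma 1 now gives $v_{\pi'}\ge v_\pi$, and we apply $\mathcal O_{\pi'}$ to this inequality. □

**Lemma 3** *Let $\pi_0$ be proper, let $\pi_{k+1}$ improve $\pi_k$ for all $k$, and suppose that infinitely many steps are greedy. Then $v_k=v_{\pi_k}$ increases to a solution $v^\star$ of (1), which is the least supersolution. If all policies are proper, it is the only solution.*

*Proof:* By Lemmas 1 and 2, $(v_k)$ is nondecreasing and lies below every supersolution. At a greedy step, $v_k\le\mathcal Ov_k\le v_{k+1}$. Since $\mathcal O$ is nonexpansive, the limit is a fixed point. If all policies are proper, then by **H₃** every solution equals some $v_\pi$, and $v_\pi\le v^\star$. □

In the rest of Section 2, each $\mathcal Z(x)$ has at most one element. Let $\mathcal I$ be the set of states where it has one. We write $B$ and $p$ for $B^z$ and $p^z$, and put $p(x,\cdot)=0$ outside $\mathcal I$.

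The analyses in [15, 10, 1] rest on the fact that the error of a policy is comparable to one of a few numbers; a related idea appears in [11]. Their comparison degenerates when $g_\pi$ is large. The next lemma gives one that is uniform in $B$.

**Lemma 4** *Suppose $A<\infty$. There is a set $\Lambda$ of at most $3A-1$ nonnegative numbers such that every proper policy $\pi$ satisfies, for some $\lambda\in\Lambda$,*

$$\frac{\lambda}{n}\le|v^\star-v_\pi|\le\frac{2n^2}{1-\gamma}\,\lambda .\tag{4}$$

*Proof:* Let $a(x,w)=v^\star(x)-L^wv^\star(x)\ge0$, and let $b=v^\star-Bv^\star\ge0$ on $\mathcal I$. Put $e=v^\star-v_\pi\ge0$ and $\xi=e-P_\pi e$. Then $\xi=b$ on $T$, and

$$a(x,W(x))\le\xi(x)\le a(x,W(x))+\gamma|e|\quad\text{on }C.$$

Let $\mu$ be the largest of the numbers $a(x,W(x))$, $x\in C$, and $b(x)g_\pi(x)$, $x\in T$. From $e=G_\pi\xi$ and (3) we get

$$\mu\le|e|\le n\mu+\gamma|e|.\tag{5}$$

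We now describe $g_\pi$ by a metric that does not depend on $\pi$. For $\tau\in(0,1)$, consider the following irreducible Markov chain on $\hat{\mathcal E}=\mathcal E\cup\{\partial\}$. From $x\in\mathcal E$ it moves to $y\in\mathcal E$ with probability $\tau p(x,y)$, and otherwise to $\partial$. From $\partial$ it moves to a uniform point of $\mathcal E$.

Put $\hat C=C\cup\{\partial\}$. Started at $x\in T$, the chain visits $x$ on average $\hat g(x)=\sum_t\tau^tP_\pi^t(x,x)$ times before it hits $\hat C$. There are finitely many sets $T$, so we can fix $\tau$ such that $\hat g\le g_\pi\le2\hat g$ on $T$ for every proper policy.

Let $\nu$ be the invariant probability of the chain. Let $D(x,y)$ be the expected time to go from $x$ to $y$ and back, which defines a metric. For every finite irreducible chain, reversible or not, and $y\ne x$, one has [2, Corollary 2.8]

$$\mathbb P_x(\text{hit $y$ before returning to $x$})=\frac1{\nu(x)D(x,y)} .$$

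The probability of hitting $\hat C$ before returning to $x\in T$ is $1/\hat g(x)$. It lies between the maximum and the sum of the above probabilities over $y\in\hat C$, and $\operatorname{card}\hat C\le n$. Hence

$$\nu(x)D(x,\hat C)/n\le\hat g(x)\le\nu(x)D(x,\hat C).$$

Let $U(x,y)$ be the minimum, over all finite sequences joining $x$ to $y$ in $\hat{\mathcal E}$, of the largest $D$-distance between consecutive terms. This is an ultrametric, and $U\le D\le nU$. Therefore

$$\nu(x)U(x,\hat C)/n\le g_\pi(x)\le2n\,\nu(x)U(x,\hat C),\qquad x\in T.\tag{6}$$

For $T\neq\emptyset$, let $f(T)=\max_{x\in T}b(x)\nu(x)U(x,\hat C)$. Take a maximizer $x$, put $r=U(x,\hat C)$, and consider the ball $Y=\{y:U(x,y)<r\}\subset T$. If $x'\in Y$ and $y\notin Y$, then $U(x',y)=U(x,y)$. Thus $U(x',\hat C)=r=U(Y,\hat{\mathcal E}\setminus Y)$ for all $x'\in Y$, and

$$f(T)=U(Y,\hat{\mathcal E}\setminus Y)\,\max_{Y}(b\nu).$$

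This number depends only on $Y$. Balls of an ultrametric are nested or disjoint, so at most $2n-1$ of them are contained in $\mathcal E$.

Let $\Lambda$ consist of the values of $f$ and of $a$. It has at most $A+2n-1\le3A-1$ elements. Given $\pi$, let $\lambda$ be the largest of the numbers $a(x,W(x))$, $x\in C$, and $f(T)$ if $T\ne\emptyset$. By (6), $\lambda/n\le\mu\le2n\lambda$, and (5) gives (4). □

### 2.2 Policy iteration with priority to interventions

Start from a proper policy $\pi_0$. For $k\ge0$, compute $v_k=v_{\pi_k}$ and $J_k=\{x\in\mathcal I:Bv_k(x)>v_k(x)\}$.

- If $J_k\ne\emptyset$, set $T_{k+1}=T_k\cup J_k$ and keep all other controls.
- If $J_k=\emptyset$, obtain $\pi_{k+1}$ by a greedy step.

As in [6], each iteration evaluates one policy.

**Theorem 1** *Assume* **H₁**–**H₄**, *with at most one intervention at each state.*

*(i) The sequence $(v_k)$ is well defined and increases to the least solution $v^\star$ of (1).*

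*(ii) For all $k$, $\ |v^\star-v_k|\le\gamma^{\lfloor k/(n+1)\rfloor-1}|v^\star-v_0|$.*

*(iii) If $A<\infty$, then $v_k=v^\star$ as soon as*

$$k\ge3A(n+1)\left(1+\frac{\log\big(2n^3/(1-\gamma)\big)}{\log(1/\gamma)}\right).$$

*Proof:* (i) Both kinds of step improve the policy. Since $J_k\cap T_k=\emptyset$, at most $n$ consecutive steps are of the first kind. The indices $k_0<k_1<\cdots$ at which $J_k=\emptyset$ thus satisfy $k_i<(i+1)(n+1)$, and Lemma 3 applies.

(ii) Let $\epsilon_i=|v^\star-v_{k_i}|$, $u=v_{k_{i+1}}$ and $L=\sup_wL^w$. Step $k_i$ is greedy, so

$$u\ge\mathcal Ov_{k_i}\ge Lv^\star-\gamma\epsilon_i.$$

Also $Bu\le u$ on $\mathcal I$, because $J_{k_{i+1}}=\emptyset$. The function $u'=\min(v^\star,u+\gamma\epsilon_i)$ therefore satisfies

$$Lu'\le Lv^\star\le u',\qquad Bu'\le\min(Bv^\star,Bu+\gamma\epsilon_i)\le u'\ \text{ on }\mathcal I .$$

It is a supersolution, so $v^\star\le u'$. This proves $\epsilon_{i+1}\le\gamma\epsilon_i$, and (ii) follows.

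(iii) Let $\kappa\ge1$ be the last factor in the stated bound. Since $\epsilon_{i+1}\le\gamma\epsilon_i$, each interval in (4) contains at most $\kappa$ nonzero terms $\epsilon_i$. By Lemma 4, $\epsilon_i=0$ for some $i\le(3A-1)\kappa$, and then $k_i<3A(n+1)\kappa$. □

For (2) we have $A\le2n$. If the $L^w$ are affine and $A<\infty$, each evaluation is a linear system. The algorithm is then strongly polynomial for fixed $\gamma$, with no condition on the spectral radius of $B$.

### 2.3 An example where the priority is needed

The following construction uses an idea of Friedmann [9] and Fearnley [8]: a cycle with a tiny immediate gain is kept from closing by a stream of other improvements.

**Proposition 1** *For all $\gamma\in(0,1)$ and $s\ge1$, there is a problem (2) with $n=4s$ states and a piecewise affine $L$, satisfying* **H₁**–**H₄**, *in which all policies are proper and greedy steps from $T_0=\emptyset$ need at least $2^s-1$ iterations.*

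*Proof:* Consider bits $1,\dots,s$, all open at time $0$. A step closes the open bit of least index $i$. If $i>1$, the next step is used to reopen bits $1,\dots,i-1$. This process counts in binary up to $2^s-1$, in $N\ge2^s-1$ steps, and its last step closes bit $1$. Let $c_k(i)$ be the number of closings of bits above $i$ in the first $k$ steps, with $c_{-1}=0$.

Put $Q=8n/\gamma$ and $p=1/(2NQ^s)$. Bit $i$ has four states $x_i^0,x_i^1,y_i,y_i'$. There is no intervention at $y_i'$, and

$$Bv(x_i^a)=(1-p)v(x_i^{1-a})+p\,v(y_i),\qquad Bv(y_i)=v(y_i').$$

All policies are proper. We first prescribe the vectors $\phi_k$ that will be $Lv_k$. With $c=c_k(i)$, let

$$\phi_k(y_i)=Q^i(2c+(-1)^c),\qquad\phi_k(y_i')=Q^i(2c-(-1)^c),\qquad\phi_k(x_i^a)=2Q^ic+\frac{k+\chi}{N}.$$

Here $\chi=1$ if $k<N$, $a\not\equiv k\pmod 2$ and bit $i$ is open at time $k+1$. Otherwise $\chi=0$. The sequence $\phi_0,\dots,\phi_N$ is nondecreasing.

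Define $v_k$ by $v_k=\phi_k$ outside $T_k$ and $v_k=Bv_k$ on $T_k$. Define $T_{k+1}$ by the greedy comparison of $\phi_k$ with $Bv_k$. Lemma 1, applied with the constant operator $\phi_{k+1}$, gives $v_{k+1}\ge v_k$. In any step, only the smaller of $\phi_k(y_i)$ and $\phi_k(y_i')$ can change. Hence $v_k(y_i)=Q^i(2c_{k-1}(i)+1)$.

We show by induction that $x_i^0,x_i^1\in T_k$ if bit $i$ is closed at time $k$, and that $x_i^{k\bmod2}\notin T_k$ if it is open.

Suppose that the bit is closed. Then $v_k=Bv_k=v_k(y_i)$ at both states. If $c_k(i)=c_{k-1}(i)$, this value exceeds $\phi_k$ there, and both states stay in $T$. Otherwise the bit is about to reopen. The value is then below $\phi_k$ by at least $Q^i$, so both states leave $T$ and gain at least $Q^i$.

Suppose that the bit is open, so that $c_k(i)=c_{k-1}(i)$. Let $x=x_i^{k\bmod2}$ and let $x'$ be the other state of the pair. Then $Q^i-1\le v_k(y_i)-\phi_k(x)\le Q^i$, whence

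$$\phi_k(x)<Bv_k(x')<\phi_k(x)+1/N .$$

If the bit stays open, then $\phi_k(x')=\phi_k(x)+1/N$, and so $x'\notin T_{k+1}$. If it closes, then $\phi_k(x')=\phi_k(x)$, and so $x'\in T_{k+1}$. In that case $v_k(x')\ge\phi_k(x)$, which gives $Bv_k(x)>\phi_k(x)$. Thus $x\in T_{k+1}$ as well, and $x$ gains at least $Q^i-1$. This completes the induction.

Let $\sigma_k=\sum_xv_k(x)$. When bit $i$ closes, $\sigma_{k+1}-\sigma_k\ge Q^i/2$ and $|\phi_{k+1}-\phi_k|\le4Q^{i-1}$. At a reopening step the corresponding bounds are $Q$ and $2$. In both cases

$$|\phi_{k+1}-\phi_k|\le\frac\gamma n(\sigma_{k+1}-\sigma_k).$$

Let $\phi:\mathbb R\to V$ interpolate the points $(\sigma_k,\phi_k)$ linearly, and be constant below $\sigma_0$ and above $\sigma_N$. Then $Lv=\phi(\sum_xv(x))$ satisfies **H₁**, and $Lv_k=\phi_k$. The distinct functions $v_0,\dots,v_N$ are therefore the greedy iterates. At time $N$ all bits are closed and $c_N=c_{N-1}$, so $v_N$ solves (2). □

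## 3 General sets of controls

### 3.1 The intervention graph and three estimates

We return to arbitrary sets $\mathcal Z(x)$. The algorithm is now that of [6]: every step is greedy. It starts from a proper policy $\pi_0$.

The *intervention graph* has an arc $(x,y)$ whenever $p^z(x,y)>0$ for some $z\in\mathcal Z(x)$. Fix a set $S$ of $m$ states, an integer $\ell\ge0$ and a number $\bar g\ge2$ such that:

**H₅** Every walk in the intervention graph uses at most $\ell$ arcs outside $S\times S$, counted with multiplicity.

**H₆** $g_{\pi_k}(x)\le\bar g$ for all $k\ge0$ and $x\in S$.

Hypothesis **H₅** only names two parameters. It always holds with $\ell=n-1$ when $S$ is the set of states lying on cycles. It also holds with $\ell=1$ when $S$ contains all targets of interventions. In the examples of [6] the graph is acyclic, and one may take $m=0$. Hypothesis **H₆** holds for some $\bar g$ when $A<\infty$, and Section 4 derives an explicit $\bar g$ from a fixed cost.

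Put

$$\theta=\gamma^{1/(\ell+1)},\qquad h=\frac1{1-\theta}.$$

Let $\delta(x)$ be the largest number of arcs outside $S\times S$ on a walk from $x$. Define $\psi(x)=\theta^{-\delta(x)}$ and $\|v\|=|v/\psi|$, so that $\|v\|\le|v|\le\theta^{-\ell}\|v\|$.

In the rest of this subsection and in the proof of Theorem 2, we divide all functions by $\psi$ and conjugate the operators accordingly. This standard scaling (see [1]) leaves the sequence of policies unchanged and turns $\|\cdot\|$ into the sup norm.

Let $N_\pi(x,y)=P_\pi(x,y)\psi(y)/\psi(x)$ on $S\times S$, and $N_\pi=0$ elsewhere. Along every arc $\psi(y)\le\psi(x)$, and along an arc outside $S\times S$ we have $\psi(y)\le\theta\psi(x)$. The scaled $L^w$ have Lipschitz constant at most $\gamma\theta^{-\ell}=\theta$. Hence, for every policy and every $u\ge0$,

$$N_\pi u\le\mathcal O_\pi(v+u)-\mathcal O_\pi v\le N_\pi u+\theta\|u\|(\mathbf 1-N_\pi\mathbf 1).\tag{7}$$

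In particular, $v\mapsto\mathcal Ov(x)$ is $\theta$-Lipschitz for $x\notin S$.

Write $\Gamma_k=(I-N_{\pi_{k+1}})^{-1}$ and $g_k=g_{\pi_{k+1}}$. The matrix $\Gamma_k$ is block diagonal and equals the identity outside $S$. Its diagonal is $g_k$, since cycles stay in $S$ and the weights cancel along them. As in (3), $\Gamma_k(x,y)\le g_k(y)$. Finally, set

$$r_k=\mathcal Ov_k-v_k,\qquad d_k=v_{k+1}-v_k,\qquad e_k=v^\star-v_k .$$

These functions satisfy $0\le r_k\le d_k\le e_k$.

**Lemma 5** *For $k\le j$,*

$$\Gamma_kr_k\le d_k,\qquad v_{j+1}-v_k\le\Gamma_jr_k+\theta\|v_{j+1}-v_k\|\mathbf 1 .\tag{8}$$

*In particular, $g_k(y)r_k(y)\le\|d_k\|$ for all $y$.*

*Proof:* With $\pi=\pi_{j+1}$ and $u=v_{j+1}-v_k\geq0$, we have

$$u=[\mathcal O_\pi(v_k+u)-\mathcal O_\pi v_k]+[\mathcal O_\pi v_k-v_k].$$

The second bracket is at most $r_k$, with equality if $j=k$. Apply (7) and multiply by $\Gamma_j\ge0$. □

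For the next two lemmas, assume $m\ge1$ and put $K=2m^2h^2$. The first of them removes the dependence on $n$.

**Lemma 6** *For $k\le j$, let $\rho=\max\big(1,\max_{y\in S}g_j(y)/g_k(y)\big)$. Then*

$$\sum_{t=k}^j\|d_t\|\le K\rho\,\|d_k\| .$$

*Proof:* On $S$ we have $\Gamma_jr_k\le\sum_{y\in S}g_j(y)r_k(y)\le m\rho\|d_k\|$. Outside $S$ we have $\Gamma_jr_k=r_k\le\|d_k\|$. So (8) gives $\|v_{j+1}-v_k\|\le hm\rho\|d_k\|$. With $\Delta_t=\max_Sd_t$, it follows that

$$\sum_{t=k}^j\Delta_t\le\sum_{x\in S}(v_{j+1}-v_k)(x)\le hm^2\rho\|d_k\|.\tag{9}$$

Let $\Phi_tu$ equal $v_t$ on $S$ and $\mathcal Ou$ outside $S$. The map $\Phi_t$ is a nondecreasing $\theta$-contraction. Let $\hat v_t$ be its fixed point and put $E_t=\|\hat v_t-v_t\|$.

Since $0\le\Phi_tv_t-v_t\le r_t$, we have $\hat v_t\ge v_t$ and $E_t\le h\|d_t\|$. Also $\|\hat v_{t+1}-\hat v_t\|\le\max(\Delta_t,\theta\|\hat v_{t+1}-\hat v_t\|)$, so this norm is at most $\Delta_t$. Therefore

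$$\|d_t\|\le\|\hat v_{t+1}-v_t\|\le E_t+\Delta_t .$$

Outside $S$ we have $\hat v_{t+1}-v_{t+1}\le\mathcal O\hat v_{t+1}-\mathcal Ov_t$, so $E_{t+1}\le\theta(E_t+\Delta_t)$. Summing this inequality and using (9),

$$\sum_{t=k}^j(E_t+\Delta_t)\le h\Big(E_k+\sum_{t=k}^j\Delta_t\Big)\le h^2(1+m^2\rho)\|d_k\|\le K\rho\|d_k\| .\qquad\square$$

If $d_k=0$, then $r_k=0$ and $v_k=v^\star$. For the other indices, define

$$R_k=\sum_{t\ge k}\|d_t\|,\qquad q_k=\|d_k\|/R_k .$$

Then $\|e_k\|\le R_k$ and $R_{k+1}=(1-q_k)R_k$. Lemma 6 shows that $R_k$ is finite and $q_k\ge1/(K\bar g)$. Call such an index *slow* if $q_k\le1/(8K)$, and *fast* otherwise.

We count the slow indices by trading progress against a change of slope, an idea that goes back to Radzik's analysis of Newton's method in one variable [13].

**Lemma 7** *There are at most $5mK\log(16K)\,(1+\log_2\bar g)^m$ slow indices.*

*Proof:* Let $D=\lfloor\log_2\bar g\rfloor$ and $s_k=\min_{y\in S}\lfloor\log_2g_k(y)\rfloor\in\{0,\dots,D\}$. Call $(\lfloor\log_2g_k(y)\rfloor-s_k)_{y\in S}$ the *shape* of $k$. A shape has a zero entry, so there are at most $m(D+1)^{m-1}$ shapes. If $k$ and $j$ have the same shape, then $g_j/g_k\le2^{s_j-s_k+1}$ on $S$.

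Take finitely many slow indices of one shape, and relabel them $1,\dots,I$ in increasing order. Put $\sigma(a,b)=q_a+\dots+q_b$. From just before iteration $a$ to just after iteration $b$, the quantity $R$ is multiplied by at most $\exp(-\sigma(a,b))$. Lemma 6 thus gives

$$1-\exp(-\sigma(a,b))\le K\max(1,2^{s_b-s_a+1})\,q_a .\tag{10}$$

Define the *predecessor* of $b$ as the largest $a<b$ with $\sigma(a,b)>4Kq_a$, or as $a=0$ if there is none. For $a<i\le b$ we have $\sigma(i,b)\le4Kq_i\le\frac12$. Hence $\sigma(i+1,b)\le(1-\frac1{4K})\sigma(i,b)$ for $a<i<b$, and

$$b-a\le1+4K\log\frac{\sigma(a+1,b)}{q_b}.\tag{11}$$

If $a=0$, this gives $b\le1+4K\log(1/q_b)$.

If $a\ge1$, then $\sigma(a,b)\le1$, so the left side of (10) is at least $\sigma(a,b)/2>2Kq_a$. This forces $s_b>s_a$ and $\sigma(a,b)\le4K2^{s_b-s_a}q_a$. By (11),

$$b-a\le1+4K\Big(\log(4K)+(s_b-s_a)\log2+\log\frac{q_a}{q_b}\Big).$$

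Follow predecessors from $I$ down to $0$. The integer $s$ drops at each link except the last, so there are at most $D+1$ links. Adding the inequalities, the terms in $s$ and $q$ telescope:

$$I\le D+1+4K\big(D\log(4K)+D\log2+\log(1/q_I)\big).$$

Since $1/q_I\le K2^{D+1}$, we get $I\le5K\log(16K)(D+1)$. It remains to multiply by the number of shapes. □

### 3.2 The rate of policy iteration

**Theorem 2** *Assume* **H₁**–**H₆**, *and let $(v_k)$ be generated by greedy steps from a proper policy. For $\beta\in(\theta,1)$, put*

$$M=\Big(\frac{6m}{\beta-\theta}\Big)^{2m+4}(\log_2\bar g)^m .$$

*(i) The sequence $(v_k)$ is well defined and increases to the least solution $v^\star$ of (1). This part needs only* **H₁**–**H₄**.

*(ii) The inequality $\|v^\star-v_{k+1}\|\le\beta\|v^\star-v_k\|$ fails for at most $M$ indices $k$. Consequently,*

$$|v^\star-v_k|\le\gamma^{-1}\beta^{\,k-M}\,|v^\star-v_0|\qquad\text{for all }k.$$

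*(iii) If $A<\infty$, then $v_k=v^\star$ as soon as*

$$k\ge M+A\left(1+\frac{\log\big(h(1+m\bar g)\big)}{\log(1/\beta)}\right).$$

*Proof:* (i) This follows from Lemmas 2 and 3.

(ii) Outside $S$ we always have $e_{k+1}\le\mathcal Ov^\star-\mathcal Ov_k\le\theta\|e_k\|$. This settles the case $m=0$. For $m\ge1$, put

$$\eta=\frac{\beta-\theta}{4m},\qquad J=\lceil8K\log(8K/\eta)\rceil .$$

For $x\in S$, define the *$x$-type* of $k$ as the family

$$\Big(\big\lfloor\log_{1+\eta}g_k(y)\big\rfloor,\ \Big\lfloor\frac{\Gamma_k(x,y)}{\eta\,g_k(y)}\Big\rfloor\Big)_{y\in S}.$$

Since $\eta\le\frac14$ and $\log_2(1+\eta)\ge\eta$, the number of $x$-types is at most

$$\big((1+\eta^{-1}\log_2\bar g)(1+\eta^{-1})\big)^m\le(2\eta^{-2}\log_2\bar g)^m .$$

If $k$ and $j$ have the same $x$-type, then for $y\in S$,

$$\Gamma_j(x,y)\le(1+\eta)\big(\Gamma_k(x,y)+\eta g_k(y)\big)\le\Gamma_k(x,y)+3\eta g_k(y).$$

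Lemma 5 then yields

$$\Gamma_jr_k(x)\le d_k(x)+3m\eta\|d_k\|.\tag{12}$$

For each $x\in S$ and each $x$-type, mark the last $J$ fast indices of that type. Mark all of them if there are fewer than $J$, and none if there are infinitely many.

Let $k$ be fast and unmarked, and let $x\in S$. There is an index $j>k$ of the same $x$-type such that $(k,j]$ contains at least $J$ fast indices. Hence

$$\|e_{j+1}\|\le\exp\Big(-\frac J{8K}\Big)R_k\le8K\exp\Big(-\frac J{8K}\Big)\|d_k\|\le\eta\|d_k\| .$$

Together with (8) and (12), this gives

$$e_{k+1}(x)=e_{j+1}(x)+(v_{j+1}-v_k)(x)-d_k(x)\le(1+3m)\eta\|d_k\|+\theta\|e_k\|\le\beta\|e_k\| .$$

So the inequality in (ii) can fail only at slow or marked indices.

To count these, note that $h\le1/(4m\eta)$, so $8K\le\eta^{-2}$. It follows that $J\le2\eta^{-3}$ and $5K\log(16K)\le\eta^{-3}$. By Lemma 7, the number of slow or marked indices is at most

$$3m\eta^{-3}(2\eta^{-2}\log_2\bar g)^m\le(\sqrt2/\eta)^{2m+4}(\log_2\bar g)^m\le M .$$

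The second assertion follows because $\|e_k\|$ is nonincreasing and $\theta^{-\ell}\le\gamma^{-1}$.

(iii) We use the elimination argument of [10, 1]. Let $a_k=v^\star-\mathcal O_{\pi_k}v^\star\ge0$. Since $e_k=a_k+\mathcal O_{\pi_k}v^\star-\mathcal O_{\pi_k}v_k$, inequality (7) gives

$$a_k\le e_k\le(I-N_{\pi_k})^{-1}a_k+\theta\|e_k\|\mathbf 1 .$$

Thus $\|a_k\|\le\|e_k\|\le h(1+m\bar g)\|a_k\|$. The number $\|a_k\|$ takes at most $A$ values. Each value occurs for at most $1+\log(h(1+m\bar g))/\log(1/\beta)$ indices such that $e_k\ne0$ and $\|e_{k+1}\|\le\beta\|e_k\|$. Adding the $M$ exceptional indices bounds the number of $k$ with $e_k\neq0$. □

*Remark 1* For affine problems with $\omega<1$, we have $P_\pi^t(x,x)\le\omega^t$, so one may take $\bar g=\max(2,1/(1-\omega))$. Fix $\gamma$, $\ell$ and $m$, and let $\omega\to1$. The rate in [1] gives relative accuracy $\epsilon$ in $O(\bar g\log(1/\epsilon))$ iterations, and termination in $O(A\bar g\log\bar g)$ iterations. Theorem 2 replaces these bounds by $O((\log\bar g)^m+\log(1/\epsilon))$ and $O((\log\bar g)^m+A\log\bar g)$. Linear convergence after a threshold is also known for Newton's method on monotone polynomial systems [7], with a threshold that depends on the size of the system.

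### 3.3 Two examples of optimality

The first example shows that no rate below $\theta$ holds uniformly in $n$. The second shows that, for fixed $m$ and $\gamma$, the order $(\log\bar g)^m$ of the delay is exact.

**Proposition 2** *Let $\gamma\in(0,1)$. Among the problems satisfying* **H₁**–**H₆**:

*(i) for all $\ell\ge0$ and $n\ge2$, there is an affine one with $m=0$ such that $|v^\star-v_k|\ge\theta^{k+1}|v^\star-v_0|>0$ for $k\le n-2$;*

*(ii) for all $m\ge1$ and for arbitrarily large $\bar g$, there is one with $\ell=1$ and a single piecewise affine $L$ such that*

$$|v^\star-v_k|\ge\tfrac34|v^\star-v_0|>0\qquad\text{for all }k<\Big(\frac{\log\bar g}{5m\log(6/\gamma)}\Big)^m .$$

*Proof:* (i) Take the states $0,\dots,n-1$, and fix the value $1$ at state $0$. Each state $i\ge1$ has a control with constant value $0$, which $\pi_0$ uses. Its second option is the contraction $\gamma v(i-1)$ if $\ell+1$ divides $i$, and the intervention $v(i-1)$ otherwise. Then $v^\star(i)=\gamma^{\lfloor i/(\ell+1)\rfloor}\ge\theta^i$. The iterate $v_k$ equals $v^\star$ on $\{0,\dots,k\}$ and $0$ elsewhere, which proves the claim.

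(ii) The algorithm will run through a binary counter whose digits are assigned to the $m$ states in turn. Let $S=\{0,\dots,m-1\}$, $s\ge1$, $N=2^{ms}$ and $Q=6/\gamma$. Congruences are modulo $m$. For $0\le k<N$, let $k_b$ be the binary digits of $k$, and let $\iota(k)\le ms$ be the position of its lowest zero digit.

Define $u_0=0$ and $u_{k+1}=u_k+\delta_k$ in $\mathbb R^S$, where

$$\delta_k(i)=Q^{\iota(k)+1}\ \text{ if }i\equiv\iota(k),\qquad\delta_k(i)=1\ \text{ otherwise}.$$

For $0\le b<ms$ and $i\in S$, define

$$\mu_b=b+2+\sum_{c<b,\ c\equiv b}\mu_c,\qquad\Lambda_i(k)=\sum_{b\equiv i}\mu_bk_b,\qquad\alpha_{ik}=\frac{Q^{-\Lambda_i(k)}}{\delta_k(i)} .$$

Solving the recursion gives $\Lambda_i(k)\le\sum_{a=0}^{s-1}2^{s-1-a}(am+i+2)\le(2m+1)2^s$. Hence $1\le1/\alpha_{ik}\le\bar g\stackrel{\rm def}{=}Q^{5m2^s}$, and the bound on $k$ in the statement equals $N$.

The state space is $S\cup\{y_0,\dots,y_{N-1}\}$. Interventions are allowed only on $S$. For $i\in S$ and $0\le j<N$, put

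$$Lv(i)=0,\qquad Lv(y_j)=-\gamma\max_{i'\in S}\,(u_j(i')-v(i'))^+,$$

$$B^jv(i)=(1-\alpha_{ij})v(i)+\alpha_{ij}\big(v(y_j)+u_{j+1}(i)\big).$$

All policies are proper with $g_\pi\le\bar g$, and **H₅** holds with $\ell=1$.

For $0\le k\le N$, let $v_k=u_k$ on $S$. Let $v_k(y_j)=-\gamma|u_j-u_k|$ if $j>k$, and $v_k(y_j)=0$ otherwise. Then $v_0$ is the value of the policy $T=\emptyset$, and $v_{k+1}$ is the value of the policy using $B^k$ throughout $S$.

On $S$, neither $L$ nor any $B^j$ with $j<k$ improves on $v_k$. In particular, $v_N$ solves (1). For $k<N$ we have $B^kv_k(i)-v_k(i)=Q^{-\Lambda_i(k)}>0$. So the $v_k$ are the greedy iterates, provided that for all $k<j<N$ and $i\in S$,

$$\frac{X}{\delta_j(i)}<Q^{\Lambda_i(j)-\Lambda_i(k)},\qquad\text{where }X=\delta_j(i)+(u_j-u_k)(i)-\gamma|u_j-u_k| .\tag{13}$$

Let $b$ be the highest digit at which $k$ and $j$ differ. Among the indices $t\in[k,j)$, exactly one has $\iota(t)=b$, none has $\iota(t)>b$, and at most $2^{b-c}$ have $\iota(t)=c$ for each $c<b$. Moreover $\sum_{c<b}2^{b-c}Q^{c+1}\le4Q^b$. Therefore

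$$Q^{b+1}\le|u_j-u_k|\le2Q^{b+1},\qquad(u_j-u_k)(i)\le5Q^b\ \text{ if }i\not\equiv b .\tag{14}$$

If $i\equiv b$, then $X/\delta_j(i)\le1+2Q^{b+1}<Q^{b+2}$. The definition of $\mu_b$ gives $\Lambda_i(j)-\Lambda_i(k)\ge b+2$, so (13) holds.

If $i\not\equiv b$, then $X\le\delta_j(i)-Q^b$ by (14). When $X\le0$, (13) is clear. When $X>0$, we have $\delta_j(i)>Q^b$, which forces $\iota(j)\ge b$. All digits of $j$ below $b$ are then equal to $1$, so $\Lambda_i(j)\ge\Lambda_i(k)$. Since $X/\delta_j(i)<1$, (13) holds again.

Thus $v^\star=v_N$. The last step gives $|v^\star-v_k|\ge Q^{ms+1}$ for $k<N$, while (14) gives $|v^\star-v_0|\le Q^{ms+1}+2Q^{ms}$. The ratio is at least $\frac34$ because $Q>6$. □

We do not know whether Propositions 1 and 2(ii) remain true, with the same orders, when $L$ is required to be affine.

## 4 Application to discretized quasi-variational inequalities

Consider a combined stochastic and impulse control problem with discount rate $\lambda>0$. A monotone finite difference scheme for its quasi-variational inequality has the form (1) (see [6, Section 4]), with

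$$L^wv=\frac{M^wv+\tau f^w}{1+\lambda\tau},\qquad\gamma=\frac1{1+\lambda\tau}.$$

Here $M^w$ is a stochastic matrix, $f^w$ is the running profit and $\tau>0$ is a parameter of the scheme. The number $c^z(x)$ is the profit of the impulse $z$, and the $p^z(x,\cdot)$ are the nonnegative interpolation weights of its destination.

In [6], each impulse must land on a grid point of lower index. We drop this requirement, so the intervention graph may have cycles and some policies may be improper.

**Corollary 1** *Assume* **H₃**, *$|f^w|\le F$ and $c^z\le0$, and start from a policy without interventions.*

*(i) Every policy met by either algorithm has a nonsingular linear system, and the iterates increase to the least solution of the scheme.*

*(ii) If there is at most one impulse at each grid point, the bounds of Theorem 1 hold for the algorithm with priority.*

*(iii) If $c^z\le-\kappa<0$, the bounds of Theorem 2 hold for the greedy algorithm, for any $S$ and $\ell$ satisfying* **H₅**, *with $\bar g=\max\big(2,\,2F/(\lambda\kappa)\big)$.*

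*Proof:* The constant $v^+=F/\lambda$ is a supersolution, which gives (i) and (ii).

For (iii), let $\pi=\pi_k$ and $u=v^+-v_k$. Since $-F/\lambda\le v_0\le v_k\le v^+$, we have $0\le u\le2F/\lambda$. The function $\xi=u-P_\pi u$ is nonnegative on $C$ and at least $\kappa$ on $T$. From $u=G_\pi\xi$ we get $\kappa g_\pi(x)\le2F/\lambda$ on $T$, while $g_\pi=1$ on $C$. □

Case (ii) includes upwind schemes for a single gradient constraint in singular control, and it needs no positive lower bound on the cost. In case (iii), the delay on a given grid is $O(\log^m(1/\kappa))$ as the fixed cost $\kappa$ tends to zero. The parameters $\gamma$, $\ell$ and $m$ generally depend on the grid, so these bounds are not uniform under mesh refinement.
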